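# A Direct Proof of the Equivalence between Higher Order Tube Problems and Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total variation (TV) regularization with differences of arbitrary order on a finite, equispaced, one-dimensional grid. Steidl, Didas and Neumann showed that the associated contact problem has the same solution as a support vector regression (SVR) problem with a discrete spline kernel and fixed end values. We prove this theorem, including existence and uniqueness, by expanding one square and reading off signs. The proof uses no subdifferentials, duality, multipliers or spline theory, and it does not involve the TV functional. The tube characterization of the TV minimizer and, for first order differences, the taut string property follow as corollaries.

## 1 Introduction

Let $n\ge m\ge1$ be integers, let $\lambda>0$, and let $f\in\mathbb R^n$ be a signal. Higher order TV regularization replaces $f$ by the minimizer of

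$$
J(u):=\sum_{j=1}^n\big(u(j)-f(j)\big)^2+2\lambda\sum_{j=1}^{n-m}\Big|D^mu\big(j+\lfloor\tfrac m2\rfloor\big)\Big|, \tag{1}
$$

where $D^m$ is the $m$-th finite difference.

The case $m=1$ is the discrete one-dimensional version of the Rudin–Osher–Fatemi model [9]. Its solution is the derivative of a taut string in a tube around the antiderivative of $f$, see [4,7]. For general $m$, the string is replaced by the solution of a *contact problem*, which goes back to Mammen and van de Geer [7].

Steidl, Didas and Neumann [12, Proposition 2] proved that the discrete contact problem is equivalent to a quadratic program of SVR type. Their proof has three ingredients. The subdifferential of $J$ gives unique solvability of the contact problem. The Karush–Kuhn–Tucker conditions and the dual of the SVR problem show that support vectors are contact points. A local comparison with a discrete spline then determines the side of contact.

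A second route, based on Chambolle's approach [3], obtains the SVR problem as the dual of (1), see [11,13]. The dual of (1) is also used in $\ell_1$ trend filtering [6]. This route passes through $J$ and has two steps: an optimality condition for the nonsmooth functional links the contact problem to (1), and duality links (1) to SVR. For $m=1$ in the continuous setting, Overgaard [8] gave an elementary proof of the duality from a minimax inequality and the projection theorem.

The proof below needs neither step. The difference whose sign is prescribed in the contact problem is, up to a constant factor, a partial derivative of the SVR cost. Since the tube is a box, both directions of the theorem can be read off from one identity.

The theorem itself is due to [12], and the ingredients of our proof are classical. The argument is the first order optimality criterion for a convex function on a box [2, Section 2.1], which we prove in the form needed. The device of changing a single value is already used in [12]. Related matrix descriptions of discrete differentiation and summation appear in [13,14]. Our contribution is only the shorter route, in which this elementary criterion does all the work. No result from the literature is assumed.

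Sections 2 and 3 state the contact problem and the SVR problem in a common notation. Section 4 contains the proof and the two corollaries, and Section 5 concludes.

## 2 The contact problem for higher order differences

As in [12], we set

$$
D^mu(j):=\sum_{k=0}^m(-1)^{m+k}\binom mk u\big(j-\lfloor\tfrac m2\rfloor+k\big),
\qquad
F(j):=\sum_{k=1}^j\binom{j-k+m-1}{m-1}f(k).
$$

The *contact problem* asks for a function $U$ on $\{1-m,\dots,n\}$ with the following properties:

- **(T1)** $U(j)=0$ for $j\le0$.
- **(T2)** $U(j)=F(j)$ for $j=n-m+1,\dots,n$.
- **(T3)** $|U(j)-F(j)|\le\lambda$ for $j=1,\dots,n-m$.
- **(T4)** For $j=1,\dots,n-m$,

$$
\begin{aligned}
D^{2m}U(j)>0&\ \Longrightarrow\ U(j)=F(j)-(-1)^m\lambda,\\
D^{2m}U(j)<0&\ \Longrightarrow\ U(j)=F(j)+(-1)^m\lambda.
\end{aligned}
$$

In [12], the index in (T4) formally runs up to $n$. The boundary conditions imposed there set the last $m$ differences to zero, so the two formulations agree.

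We treat (T1) as a convention and regard $U$ as a vector in $\mathbb R^n$. The *tube* $\mathcal T$ is the set of vectors satisfying (T2) and (T3). It is a product of $n$ compact intervals, the last $m$ of which are single points.

Let $Z$ be the $n\times n$ shift matrix, $(ZU)(j)=U(j-1)$, and put

$$
A:=(I-Z)^m .
$$

This matrix is triangular with unit diagonal, hence invertible. Denoting transposition by a prime, we obtain from the binomial theorem

$$
(AU)(j)=\sum_{k=0}^m(-1)^k\binom mkU(j-k)=D^mU\big(j-\lceil\tfrac m2\rceil\big),\qquad j=1,\dots,n, \tag{2}
$$

$$
(A'u)(j)=\sum_{k=0}^m(-1)^k\binom mku(j+k)=(-1)^mD^mu\big(j+\lfloor\tfrac m2\rfloor\big),\qquad j=1,\dots,n-m. \tag{3}
$$

To each $U$ we attach the vector

$$
c:=A'AU .
$$

Composing (2) and (3) and using $(1-z^{-1})^m(1-z)^m=(-1)^mz^{-m}(1-z)^{2m}$ gives $c(j)=(-1)^mD^{2m}U(j)$ for $j\le n-m$. Hence, for either parity of $m$, condition (T4) reads

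$$
c(j)\ne0\ \Longrightarrow\ U(j)=F(j)-\lambda\operatorname{sgn}c(j),\qquad j=1,\dots,n-m. \tag{4}
$$

## 3 The SVR problem with a discrete spline kernel

The *SVR problem*, in the form [12, (16)], is

$$
\mathcal E(U):=\sum_{j=1-\lceil m/2\rceil}^{n-\lceil m/2\rceil}\big(D^mU(j)\big)^2\to\min,\qquad\text{subject to }U\in\mathcal T. \tag{5}
$$

By (2), we have $\mathcal E(U)=\|AU\|^2$ with the Euclidean norm.

The kernel form [12, (14)] is the same problem in other coordinates. Indeed, since $Z^n=0$, the binomial series gives $A^{-1}=\sum_{k=0}^{n-1}\binom{k+m-1}{m-1}Z^k$. Thus $F=A^{-1}f$, and the spline kernel

$$
K(i,j):=\sum_{k=1}^{\min(i,j)}\binom{i-k+m-1}{m-1}\binom{j-k+m-1}{m-1}
$$

is the matrix $K=A^{-1}(A^{-1})'=(A'A)^{-1}$. Consequently $U=Kc$ and $\mathcal E(U)=c'Kc$, and (5) amounts to minimizing $c'Kc$ subject to $Kc\in\mathcal T$. In particular, the vector $c$ in (4) is the SVR coefficient vector.

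## 4 Equivalence of the contact and SVR problems

**Proposition 1 (Contact Solution and SVR Solution)** *Let $n\ge m\ge1$, $\lambda>0$ and $f\in\mathbb R^n$. The contact problem* (T1) – (T4) *and the SVR problem* (5) *each have exactly one solution, and the two solutions are equal.*

*Proof.* Let $U,V\in\mathcal T$ and $c=A'AU$. We expand $\|AU+A(V-U)\|^2$. Since $U$ and $V$ agree in their last $m$ entries, this gives

$$
\mathcal E(V)-\mathcal E(U)=\|A(V-U)\|^2+2\sum_{j=1}^{n-m}c(j)\big(V(j)-U(j)\big). \tag{6}
$$

Suppose that $U$ satisfies (4). Then $U(j)$ is the smallest admissible value where $c(j)>0$, and the largest where $c(j)<0$. So no term of the sum in (6) is negative. Since $A$ is invertible, $\mathcal E(V)>\mathcal E(U)$ for every $V\in\mathcal T$ other than $U$. Thus $U$ is the unique solution of (5).

Suppose that $U$ violates (4) at $j$, and let $e_j$ be the $j$-th unit vector. Then $c(j)\neq0$, and $U(j)$ is not the endpoint $F(j)-\lambda\operatorname{sgn}c(j)$ of its interval. Hence $V:=U-t\,c(j)e_j$ lies in $\mathcal T$ for small $t>0$. By (6),

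$$
\mathcal E(V)-\mathcal E(U)=t\,c(j)^2\big(t\|Ae_j\|^2-2\big),
$$

which is negative for small $t>0$. Thus $U$ does not solve (5).

The two problems therefore have the same solutions, and there is at most one. There is at least one because $\mathcal E$ is continuous and $\mathcal T$ is nonempty and compact. $\square$

The tube characterization [12, Proposition 1] is an input to the original proof. Here it is a consequence.

**Corollary 1 (Solution of the TV Problem)** *Let $U$ be the solution in Proposition 1. Then $u:=AU$ is the unique minimizer of* (1).

*Proof.* Let $v\in\mathbb R^n$, and put $d:=A'v$ and $c:=A'u$. From $f-u=A(F-U)$ and (T2) we obtain

$$
\|v-f\|^2-\|u-f\|^2=\|v-u\|^2-2\sum_{j=1}^{n-m}\big(d(j)-c(j)\big)\big(F(j)-U(j)\big).
$$

By (3), the penalty terms of $J(v)$ and $J(u)$ are $2\lambda\sum_{j=1}^{n-m}|d(j)|$ and $2\lambda\sum_{j=1}^{n-m}|c(j)|$. By (4), we have $c(j)(F(j)-U(j))=\lambda|c(j)|$. Therefore

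$$
J(v)-J(u)=\|v-u\|^2+2\sum_{j=1}^{n-m}\Big(\lambda|d(j)|-d(j)\big(F(j)-U(j)\big)\Big)\ge\|v-u\|^2,
$$

where the inequality follows from (T3). $\square$

For $m=1$, the theorem is used in [12] to identify the SVR solution with the shortest string in the tube. This fact and its extension to convex costs are known, see [1,8] and [10, Chapter 4]. They follow from the same sign argument.

**Corollary 2 (Taut String)** *Let $m=1$, and let $\varphi:\mathbb R\to\mathbb R$ be differentiable and strictly convex. Then the solution $U$ in Proposition 1 is the unique minimizer of $\sum_{j=1}^n\varphi\big(V(j)-V(j-1)\big)$ over $V\in\mathcal T$. In particular, taking $\varphi(s)=\sqrt{1+s^2}$ shows that $U$ is the taut string.*

*Proof.* Let $V\in\mathcal T$ with $V\ne U$. Put $u:=AU$, $v:=AV$ and $p(j):=\frac{d\varphi}{ds}(u(j))$. Since $v\neq u$, strict convexity gives

$$
\sum_{j=1}^n\big(\varphi(v(j))-\varphi(u(j))\big)>p'A(V-U)=\sum_{j=1}^{n-1}\big(p(j)-p(j+1)\big)\big(V(j)-U(j)\big).
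$$

The derivative of $\varphi$ is strictly increasing, so $p(j)-p(j+1)$ has the sign of $u(j)-u(j+1)=c(j)$. As in (6), no term on the right is negative. $\square$

## 5 Conclusions

In the discrete one-dimensional setting, the contact condition (T4) says that no admissible change of a single value lowers the SVR cost. Identity (6) shows that this holds exactly at the unique global minimizer. This proves the equivalence theorem of [12] for every order $m$, without appeal to the TV problem, whose solution is then recovered in Corollary 1. The proof of Proposition 1 depends only on the invertibility of $A$ and on the product form of the tube. The special structure of finite differences is needed only to write the two problems as (4) and (5).

For general kernels, the link between nonzero SVR coefficients and contact points is usually derived from the Karush–Kuhn–Tucker conditions, see [5]. For the problem considered here, (6) replaces that derivation as well.

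## References

1. Á. Barbero and S. Sra. Modular proximal optimization for multidimensional total-variation regularization. arXiv:1411.0589.
2. D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, Belmont, second edition, 1999.
3. A. Chambolle. An algorithm for total variation minimization and applications. *Journal of Mathematical Imaging and Vision*, 20:89–97, 2004.
4. P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.
5. F. Girosi. An equivalence between sparse approximation and support vector machines. *Neural Computation*, 10(6):1455–1480, 1998.
6. S.-J. Kim, K. Koh, S. Boyd, and D. Gorinevsky. $\ell_1$ trend filtering. *SIAM Review*, 51(2):339–360, 2009.
7. E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25(1):387–413, 1997.
8. N. C. Overgaard. On the taut string interpretation of the one-dimensional Rudin–Osher–Fatemi model: A new proof, a fundamental estimate and some applications. arXiv:1710.10985, 2017.
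9. L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.
10. O. Scherzer, M. Grasmair, H. Grossauer, M. Haltmeier, and F. Lenzen. *Variational Methods in Imaging*. Springer, New York, 2009.
11. G. Steidl. A note on the dual treatment of higher order regularization functionals. Technical Report 278, Institute of Mathematics, University of Mannheim, 2004.
12. G. Steidl, S. Didas, and J. Neumann. Relations between higher order TV regularization and support vector regression. In *Scale Space and PDE Methods in Computer Vision*, volume 3459 of *Lecture Notes in Computer Science*, 515–527, Springer, Berlin, 2005.
13. G. Steidl, S. Didas, and J. Neumann. Splines in higher order TV regularization. *International Journal of Computer Vision*, 70(3):241–255, 2006.
14. R. J. Tibshirani. Divided differences, falling factorials, and discrete splines: Another look at trend filtering and related problems. arXiv:2003.03886, 2020.
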